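# On the Sparsity of the Pivoted Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Cholesky vectors of a sparse, positive semi-definite $n\times n$ matrix $A$ stay numerically sparse when the largest diagonal entry is taken as pivot. They do, in the mean square sense, with no assumption on rank or conditioning. If $\|A\|_2\le1$ and $A$ has bandwidth $\beta$, the squared entries of the factor at distance at least $R\ge2\beta$ from their pivots sum to $O\big(n\sqrt{(\beta/R)\log(R/\beta)}\big)$. This rate, including the logarithm, is attained once $\beta$, $R/\beta$ and $n/R$ exceed an absolute constant. For arbitrary sparsity patterns, compressibility to $O(n)$ entries in the Frobenius norm passes from matrices of bounded norm to their factors. Exact pivoting is essential. If pivots within any fixed factor $\gamma<1$ of the maximum are admitted, the factor of a sparse matrix can need a multiple of $n^2/\log n$ entries.

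## 1. Introduction

Harbrecht, Peters and Schneider [7] studied the pivoted Cholesky decomposition $A\approx LL^T$ as a black-box method for low-rank approximation. Their analysis, like recent work such as [6, 10], concerns the number of columns of $L$. For large molecules, or for kernels with a short correlation length, this number grows in proportion to $n$. Linear storage is then possible only if the columns themselves are sparse. It is remarked in [7, Sect. 4.3] that sparsity often survives the decomposition, and the same observation underlies the construction of localized orbitals in [1, 4].

There is no obvious reason for this, since the pivots are chosen without regard to fill-in. The decay estimates for inverses and Cholesky factors in [2, 3, 5, 12] require a uniformly bounded inverse. Those in [14] concern Green's functions of elliptic operators in a prescribed multiscale order. The argument in [4] assumes that the block of selected pivots is well conditioned. In the setting of [7], however, $A$ is typically singular, and the pivot block can be exponentially ill conditioned even if all pivots are of order one.

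We call a family of matrices *compressible* if, for each $\delta>0$, there is a $C(\delta)$ such that every member with $n$ rows lies within squared Frobenius distance $\delta n$ of a matrix with at most $C(\delta)n$ nonzero entries. For $0\preceq A\preceq I$ and exact arithmetic, we prove the following.

1. The factors of a compressible family are compressible (Cor. 3.4).
2. For bandwidth $\beta$, the mean square of the factor beyond distance $R$ from the pivots decays like $\sqrt{(\beta/R)\log(R/\beta)}$ (Thm. 3.2). This is the exact worst case order when $\beta$, $R/\beta$ and $n/R$ are large enough (Thm. 4.4).
3. Both upper bounds fail for threshold pivoting, however close to one the fixed threshold is (Thm. 4.2).

Thus the exact pivot search, which [7] lists among the merits of the method, is also what guarantees sparsity. We are not aware of an earlier decay estimate for this algorithm on general sparse, semi-definite matrices.

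Section 2 relates the Cholesky vectors to a few Schur complements. Section 3 contains the upper bounds, Section 4 the worst case examples, and Section 5 some applications. We write $C\lesssim D$ if $C\le cD$ with a constant $c$ that is absolute unless stated otherwise, and $C\sim D$ if $C\lesssim D\lesssim C$.

## 2. Cholesky vectors and Schur complements

Let $A\in\mathbb R^{n\times n}$ be symmetric with $0\preceq A\preceq I$. Starting from $S_0:=A$, step $k$ selects an index $\pi_k$ and computes
$$
p_k:=S_{k-1}(\pi_k,\pi_k),\qquad \ell_k:=p_k^{-1/2}S_{k-1}e_{\pi_k},\qquad S_k:=S_{k-1}-\ell_k\ell_k^T .
$$
*Exact pivoting* takes $p_k$ to be the largest diagonal entry of $S_{k-1}$. It is assumed throughout Sections 2 and 3. Ties may be broken arbitrarily, and the algorithm may stop after any number $m\le\operatorname{rank}A$ of steps.

Put $L:=[\ell_1,\dots,\ell_m]$. Then $0\preceq S_k\preceq I$, $\|L\|_2\le1$, and $1\ge p_1\ge\dots\ge p_m>0$. For a set $F$ of index pairs, we measure the fill-in on $F$ by
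$$
\Phi(F):=\sum_{k=1}^m\ \sum_{i:\,(i,\pi_k)\in F}\ell_k(i)^2\ \le\ n .
$$
This is the squared Frobenius error caused by discarding the corresponding entries of $L$.

Fix $0<\varepsilon<1$ and $0<\theta\le1$, and set $\Lambda:=\log(1/\varepsilon)$. We group the steps with $p_k\ge\varepsilon$ into the *windows*
$$
W_j:=\{k:\ p_k\ge\varepsilon,\ \ e^{-(j+1)\theta}<p_k\le e^{-j\theta}\},\qquad 0\le j\le\Lambda/\theta .
$$
Each window consists of consecutive steps. The remaining steps start from a Schur complement whose diagonal is smaller than $\varepsilon$, so that
$$
\sum_{k:\,p_k<\varepsilon}\|\ell_k\|_2^2\le n\varepsilon. \tag{2.1}
$$

The key observation is that the steps within one window hardly interact.

**Lemma 2.1.** *Let $S$ be the Schur complement at the beginning of a window $W$. Then*
$$
\ell_k=p_k^{-1/2}Se_{\pi_k}+r_k\quad\text{with}\quad\|r_k\|_2^2\le2\theta\qquad\text{for all }k\in W.
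$$

*Proof.* Let $k_0$ be the first step of $W$. Since $S_ke_{\pi_k}=0$, we have $Se_{\pi_k}=\sum_{j=k_0}^k\ell_j(\pi_k)\ell_j$. Hence
$$
r_k=-p_k^{-1/2}\sum_{j=k_0}^{k-1}\ell_j(\pi_k)\,\ell_j .
$$
Exact pivoting gives
$$
\sum_{j=k_0}^{k-1}\ell_j(\pi_k)^2=S(\pi_k,\pi_k)-p_k\le p_{k_0}-p_k .
$$
With $\|L\|_2\le1$ we obtain $\|r_k\|_2^2\le p_{k_0}/p_k-1\le e^\theta-1\le2\theta$. ∎

A *cut* is a partition $\{1,\dots,n\}=I_+\cup I_-$. We write $M^{\pm}$ for the block of $M$ with rows in $I_+$ and columns in $I_-$. Singular values $\sigma_j$ are arranged decreasingly and padded with zeros. The first part of the next lemma is well known.

**Lemma 2.2.** *For all $k$ we have $\operatorname{rank}S_k^\pm\le\operatorname{rank}A^\pm$. If $\sigma_{s+1}(A^\pm)\le\nu$ with $0<\nu<1$, and $p_1,\dots,p_k\ge\varepsilon$, then*
$$
\sigma_r(S_k^\pm)\le\nu^{1/4}\qquad\text{for all}\quad r\ge 2s+\frac{2n\Lambda}{\log(1/\nu)} .
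$$

*Proof.* If $i=\pi_j\in I_+$, then $S_j^\pm=(I-ve_i^T)S_{j-1}^\pm$, where $v$ is the restriction of $S_{j-1}e_i/p_j$ to $I_+$. A pivot in $I_-$ acts in the same way from the right. This proves the first claim.

We have $v_i=1$, and $S_{j-1}^2\preceq S_{j-1}$ implies $\|v\|_2^2\le1/p_j$. The matrix $I-ve_i^T$ is the identity on $e_i^\perp$ and maps $e_i$ to $e_i-v\in e_i^\perp$. Its norm is therefore at most $\|v\|_2\le\varepsilon^{-1/2}$, and its other singular values are at most one. Horn's inequality $\prod_{j\le r}\sigma_j(XY)\le\prod_{j\le r}\sigma_j(X)\sigma_j(Y)$ [9, Thm. 3.3.4] yields
$$
\sigma_r(S_k^\pm)^r\le\varepsilon^{-n/2}\nu^{r-s}\le\nu^{-r/4}\nu^{r/2}. \qquad ∎
$$

## 3. Sparse approximation

How much of $L$ can cross a cut if $A$ couples the two sides through a block of low rank? The answer is expressed by the function
$$
h(t):=\sqrt{t\log(e/t)},\qquad h(0):=0,
$$
which is increasing and concave on $[0,1]$ and satisfies $t\le h(t)\le1$.

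**Theorem 3.1.** *Let $0\preceq A\preceq I$, and let $F$ be the set of pairs separated by a cut. If $\operatorname{rank}A^\pm\le s\le n$, then*
$$
\Phi(F)\le7\,n\,h(s/n). \tag{3.1}
$$
*If only $\sigma_{s+1}(A^\pm)\le\nu$ with $0<\nu<1$, then, for all $\varepsilon$ and $\theta$ as above,*
$$
\frac{\Phi(F)}n\le\varepsilon+4\theta+4\Big(\frac sn+\frac{\Lambda}{\log(1/\nu)}\Big)\Big(1+\frac\Lambda\theta\Big)+\frac{2\sqrt\nu}\varepsilon . \tag{3.2}
$$

*Proof.* If $\|M\|_2\le1$ and $M=N+E$, then splitting $M$ with the orthogonal projection onto the range of $N$ gives
$$
\|M\|_F^2\le\operatorname{rank}N+\|E\|_F^2. \tag{3.3}
$$

The entries that a window $W$ contributes to $\Phi(F)$ form two submatrices of $L$, one for the pivots on each side of the cut. Both have norm at most one. By Lemma 2.1, each is a column-scaled submatrix of $S^\pm$ or its transpose, plus parts of the vectors $r_k$.

If $\operatorname{rank}A^\pm\le s$, then Lemma 2.2 and (3.3) bound the contribution of $W$ by $2s+2\theta|W|$. Together with (2.1), this gives
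$$
\Phi(F)\le n\varepsilon+2s(1+\Lambda/\theta)+2\theta n .
$$
For $s\ge1$, the choice $\varepsilon=s/(en)$, $\theta=h(s/n)$ proves (3.1). For $s=0$, all Schur complements are block diagonal and $\Phi(F)=0$.

In the second case, Lemma 2.2 splits $S^\pm$ into a matrix of rank at most $2s+2n\Lambda/\log(1/\nu)$ and a matrix of norm at most $\nu^{1/4}$. After scaling, the latter adds an error of squared norm at most $\sqrt\nu/\varepsilon$ to each column. The window now contributes at most
$$
4s+\frac{4n\Lambda}{\log(1/\nu)}+2|W|\Big(2\theta+\frac{\sqrt\nu}{\varepsilon}\Big),
$$
and summation gives (3.2). ∎

Next we attach arbitrary points $x_i\in\mathbb R^d$ to the indices and use the maximum norm on $\mathbb R^d$. Let $\Phi_R$ be the fill-in on the pairs with $|x_i-x_j|\ge R$. Band matrices correspond to $d=1$ and $x_i=i$.

**Theorem 3.2.** *Let $0\preceq A\preceq I$ and $\beta>0$.*

*(i) If $a_{i,j}=0$ whenever $|x_i-x_j|>\beta$, then*
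$$
\Phi_R\le14\,n\,h(2d\beta/R)\qquad\text{for all }R\ge2d\beta .
$$

*(ii) If $\sum_j|a_{i,j}|\exp(|x_i-x_j|/\beta)\le\kappa$ for all $i$, then, with a constant depending only on $d$ and $\kappa$,*
$$
\Phi_R\lesssim n\,(\beta/R)^{1/4}\log^{3/4}(R/\beta)\qquad\text{for all }R\ge2\beta .
$$

*Proof.* We use a shifted grid, as in [8]. Tile $\mathbb R^d$ with half-open cubes of side $R$, shift the tiling uniformly at random, and assign each cube to $I_+$ or $I_-$ by an independent fair coin. Points at distance at least $R$ are separated with probability $1/2$, so that $\Phi_R\le2\,\mathbb E\Phi(F)$. Let $s(t)$ be the number of points within distance $t$ of the complement of their own cube. Then $\mathbb Es(t)\le2dnt/R$.

(i) The block $A^\pm$ has at most $s(\beta)$ nonzero rows. The claim follows from (3.1) and Jensen's inequality.

(ii) Since $\Phi_R\le n$, we may assume that $\varrho:=R/\beta$ is large. Put $t:=\beta\sqrt{\varrho\log\varrho}$. After deleting at most $s(t)$ rows of $A^\pm$, all absolute row and column sums are at most $\nu:=\kappa e^{-t/\beta}$. Hence $\sigma_{s(t)+1}(A^\pm)\le\nu$.

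Choose $\varepsilon=1/\varrho$. Both $\mathbb Es(t)/n$ and $\Lambda/\log(1/\nu)$ are then $\lesssim\sqrt{\log\varrho/\varrho}$. Taking expectations in (3.2) with $\theta=\varrho^{-1/4}\log^{3/4}\varrho$ proves the claim. ∎

A general sparsity graph need not have good cuts. We then use polynomial approximation, as in [5], and replace the missing spectral gap by a determinant bound, a device familiar from [13].

**Theorem 3.3.** *Let $R\ge16$ be an integer, $0\preceq A\preceq I$, $0\preceq\widehat A\preceq I$, and $\|A-\widehat A\|_F^2\le nR^{-5}$. Let $F$ be the set of pairs at distance greater than $R+1$ in the sparsity graph of $\widehat A$. Then the pivoted Cholesky decomposition of $A$ satisfies*
$$
\Phi(F)\lesssim n\Big(\frac{\log\log R}{\log R}\Big)^{1/3}.
$$

*Proof.* Choose $\varepsilon=\theta=(\log\log R/\log R)^{1/3}$, so that $1/3\le\Lambda\le\log\log R$. Let $S$ be the Schur complement at the beginning of a window, and let $J$ be the set of preceding pivot indices. Define
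$$
Z(M):=M-M_{:,J}\sum_{j=0}^{R-1}(I-M_{J,J})^j\,M_{J,:}.
$$
The matrix $Z(\widehat A)$ vanishes on $F$. All factors in $Z(A)$ and $Z(\widehat A)$ have norm at most one, so telescoping gives
$$
\|Z(A)-Z(\widehat A)\|_F\le3R^2\|A-\widehat A\|_F\le3\sqrt{n/R}.
$$
Moreover,
$$
Z(A)-S=Q(I-A_{J,J})^RQ^T,\qquad Q:=A_{:,J}A_{J,J}^{-1/2},\qquad QQ^T=A-S\preceq I .
$$

The eigenvalues $\lambda_i\in(0,1]$ of $A_{J,J}$ have the same product as the pivots. Hence $\sum_i\log(1/\lambda_i)\le n\Lambda$, and at most $2n\Lambda/\log R$ of them lie below $R^{-1/2}$. Therefore
$$
\|Z(A)-S\|_F^2\le\sum_i(1-\lambda_i)^{2R}\le\frac{2n\Lambda}{\log R}+ne^{-2\sqrt R}.
$$
Consequently, $\sum_{(i,j)\in F}S(i,j)^2\lesssim n\Lambda/\log R$.

By Lemma 2.1, the window $W_j$ contributes $\lesssim e^{(j+1)\theta}n\Lambda/\log R+\theta|W_j|$. Summing over $j\le\Lambda/\theta$ and adding (2.1), we arrive at
$$
\frac{\Phi(F)}n\lesssim\varepsilon+\theta+\frac{\Lambda}{\theta\varepsilon\log R}\lesssim\theta. \qquad ∎
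$$

**Corollary 3.4.** *Consider a compressible family of matrices $0\preceq A\preceq I$. For every $\delta>0$ there is a number $N(\delta)$, common to the family, such that each factor $L$ obtained by exact pivoting can be truncated to $N(\delta)$ entries per column with squared Frobenius error at most $\delta n$.*

*Proof.* Choose $R$ such that the bound of Theorem 3.3 is at most $\delta n$, and put $\eta:=R^{-5}/8$. Keeping a symmetric set of at most $2C(\eta)n$ entries of $A$ causes a squared error of at most $\eta n$. We may assume $C(\eta)\ge1$.

At most $\eta n$ rows contain more than $\Delta:=2C(\eta)/\eta$ of these entries. Set those rows and the corresponding columns to zero. Since each row of $A$ has norm at most one, the resulting symmetric matrix $A'$ satisfies $\|A-A'\|_F^2\le3\eta n$. It has at most $\Delta$ entries per row, and $\|A'\|_2\le\Delta$.

Let $c(\lambda):=\min\{1,\max\{0,\lambda\}\}$. Then $c(A')$ is the Frobenius projection of $A'$ onto the convex set $\{0\preceq M\preceq I\}$, whence $\|A-c(A')\|_F\le\|A-A'\|_F$. Choose a Bernstein polynomial $q$ with $0\le q\le1$ and $|q-c|\le\sqrt\eta$ on $[-\Delta,\Delta]$.

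The matrix $\widehat A:=q(A')$ satisfies $0\preceq\widehat A\preceq I$ and $\|A-\widehat A\|_F^2\le8\eta n$. The degree of its graph is bounded in terms of $\Delta$ and $\eta$, and so is the size of its balls of radius $R+1$. Theorem 3.3 gives the assertion. ∎

## 4. Worst case examples

The matrices in this section have norm $\lesssim1$. A final division by a constant yields $A\preceq I$ and is not mentioned again.

### 4.1. A chain with persistent correlation

We label the indices of a positive semi-definite matrix as *active* or *passive*. Disjoint sets $P_1,P_2,\dots$ of active indices are called *layers* if, after the elimination of $P_1,\dots,P_{t-1}$, the diagonal block of $P_t$ is $\succeq I$. All pivots are then at least one, in whichever order each layer is processed.

Let $z_t$, $|t|\le T$, be orthonormal vectors, and set
$$
u_t:=z_t-2z_{t-\operatorname{sign}t},\qquad0<|t|\le T .
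$$
Let $H$ be the Gram matrix of the $u_t$, which are active, and of the $z_t$ with $t<0$, which are passive. We sort its $3T$ indices by $t$. Its diagonal entries are $5$ and $1$, and it couples only indices whose values of $t$ differ by at most two.

**Lemma 4.1.** *The singletons $u_1,u_{-1},u_2,u_{-2},\dots$ are layers of $H$. In this order and for $1\le r<T$, the squared entry of the Cholesky vector of $u_{r+1}$ at $z_{-r}$ lies in $[1/9,1]$.*

*Proof.* Each $u_t$ contains $z_t$, which does not occur in earlier vectors. Hence all pivots lie in $[1,5]$.

The vectors preceding $u_{r+1}$ span the orthogonal complement of $v:=\sum_{|t|\le r}2^{|t|}z_t$ in $\operatorname{span}\{z_t:|t|\le r\}$. The residual of $u_{r+1}$ is thus $z_{r+1}-2^{r+1}v/\|v\|^2$. Since $\|v\|^2\le\frac83\,4^r$, its inner product with $z_{-r}$ has modulus at least $3/4$. The squared entry is therefore at least $9/80>1/9$, and at most $\|z_{-r}\|^2=1$. ∎

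Exact pivoting does not follow this order. To come closer to it, we flatten the diagonal. Let $\Pi:=\mathbf 1\mathbf 1^T/b\in\mathbb R^{b\times b}$, and let $\Sigma$ be the diagonal $0$–$1$ matrix that marks the active indices of $M$. The *dilution*
$$
M^{[b]}:=M\otimes\Pi+\Sigma\otimes(I-\Pi)
$$
has $b$ *copies* of each index, ordered lexicographically and labelled like the original. It acts as $M$ on the range of $I\otimes\Pi$ and as $\Sigma\otimes I$ on the complement. This shows the following.

* Eliminating all copies of an active set $P$ with invertible block leaves the dilution of the Schur complement of $M$ with respect to $P$. In particular, the copies of layers are layers.
* The diagonal entries are $1+(m_{i,i}-1)/b$ for active copies and $m_{i,i}/b$ for passive ones.
* We have $\|M^{[b]}\|_2\le\max\{1,\|M\|_2\}$ and $(M^{[b]})^{[b]}=M^{[b^2]}$.

Since $\operatorname{trace}\Pi=1$, Lemma 4.1 carries over to $H^{[b]}$:

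$(*)$ *The Cholesky vectors of the copies of $u_{r+1}$ have total squared mass at least $1/9$ on the copies of $z_{-r}$.*

### 4.2. Threshold pivoting

We call a sequence of pivots *$\gamma$-admissible* if each pivot is at least $\gamma$ times the largest current diagonal entry.

**Theorem 4.2.** *Let $0<\gamma<1$. With constants depending only on $\gamma$, each of the following exists for arbitrarily large $n$.*

*(i) A matrix $0\preceq A\preceq I$ of bandwidth $\lesssim1$ and a $\gamma$-admissible pivot sequence with $\Phi_{n/4}\gtrsim n$.*

*(ii) A matrix $0\preceq A\preceq I$ with $\lesssim1$ entries per row and a $\gamma$-admissible pivot sequence such that $\|L-\widetilde L\|_F^2\ge cn$ for every $\widetilde L$ with at most $cn^2/\log n$ nonzero entries. Here $c=c(\gamma)>0$.*

*Proof.* Fix $b\ge2$ with $\gamma(1+4/b)\le1$.

(i) All diagonal entries of $H^{[b]}$ are at most $1+4/b$, so the layer order is $\gamma$-admissible. We have $n=3Tb$. For $r\ge T/2\ge2$, the two groups of copies in $(*)$ are at distance at least $(2r-1)b\ge n/4$. Hence $\Phi_{n/4}\ge\lfloor T/2\rfloor/9$.

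(ii) Let $N=2^q$ and $T=2q$. Let $G_j\in\mathbb R^{N\times N}$ apply $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to the $j$-th factor of $(\mathbb R^2)^{\otimes q}$. Put
$$
U_t:=I\quad(t\le0),\qquad U_t:=G_{\min\{t,q\}}\cdots G_1\quad(t>0).
$$
For $t\ge q$, all entries of $U_t$ are $\pm N^{-1/2}$.

Let $U$ be block diagonal, with the block $U_t$ at the indices $u_t$ and $z_t$, and set $M:=U(H\otimes I_N)U^T$. For $|t-t'|\le2$, the matrix $U_tU_{t'}^T$ has at most four entries per row. Thus $M$ and $A:=M^{[b]}$ have $\lesssim1$ entries per row, and $n=6qNb$.

The elimination of whole blocks commutes with conjugation by $U$. The blocks belonging to $u_1,u_{-1},\dots$ are therefore layers, and this order is again $\gamma$-admissible.

Let $q\le r<2q$. When the layer of $u_{r+1}$ is reached, it consists of $N$ mutually uncoupled groups of $b$ indices. On the rows belonging to $z_{-r}$, the Cholesky vectors of group $g$ are multiples of $U_{r+1}^Te_g\otimes\mathbf 1$. By Lemma 4.1, their total squared mass there lies in $[1/9,1]$.

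Hence $L$ contains entries of total squared mass at least $qN/9$, each of which has square at most $1/(Nb)$. A matrix with at most $qN^2b/18$ nonzero entries misses at least $qN/18$ of this mass. It remains to note that $qN\sim n$ and $qN^2b\sim n^2/\log n$. ∎

### 4.3. Exact pivoting

As in Kahan's matrix [11], slowly decreasing weights can force exact pivoting to follow the layers. This requires a large $b$, which destroys the band structure of $M^{[b]}$. We recover it by letting the algorithm itself produce the dilution.

**Lemma 4.3.** *Let $M\succeq0$ be of size $N$, with bandwidth at most $\beta$ and entries bounded by $\mu$, and let $b\ge2$. There is a matrix $\mathcal B(M)\succeq0$, indexed by the copies and by additional active indices, called auxiliary, with the following properties. The constants depend only on $\beta$ and $\mu$.*

*(i) Its size is $\sim Nb$, its bandwidth and entries are $\lesssim1$, and the copies appear in lexicographic order.*

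*(ii) The auxiliary indices split into $\lesssim b$ layers, and their elimination leaves $M^{[b]}$.*

*(iii) After the elimination of any proper subset of the auxiliary indices, the largest auxiliary diagonal entry $\tau$ satisfies $\tau\gtrsim1/b$, and all passive diagonal entries are $\lesssim\tau$.*

*Proof.* We add two constructions. In both, the copy $(i,a)$, $1\le a\le b$, occupies the *slot* $j(i,a):=(i-1)b+a$.

*First construction.* Write $M=B^TB$ with $B_{r,i}=0$ unless $r\le i\le r+\beta$. This is the unpivoted Cholesky decomposition, obtained as a limit if $M$ is singular. Put $q:=(\beta+1)b$, and take orthonormal vectors $y_{r,j}$ for $1\le r\le N$ and $(r-1)b<j\le(r+\beta)b$.

For each $r$, the $q-1$ *links* $y_{r,j}-y_{r,j+1}$ form a path. They are auxiliary, and such a link occupies slot $j$. The copy $(i,a)$ is represented by
$$
\sqrt{\beta+1}\,\sum_rB_{r,i}\,y_{r,j(i,a)} .
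$$
We form the Gram matrix of the links and the copies.

Eliminated links divide each path into clusters, and the residual of $y_{r,j}$ is the average over its cluster $\mathcal C$. This average has squared norm $1/|\mathcal C|$. Eliminating all links therefore leaves $M\otimes\Pi$. If a path is processed from left to right, its pivots are at least one.

*Second construction.* Let $G\in\mathbb R^{b\times b}$ have the columns $e_1,e_2-e_1,\dots,e_b-e_{b-1}$. Since $\mathbf 1^TG=e_1^T$, the matrix
$$
K:=G^T(2I-\Pi)G=2G^TG-e_1e_1^T/b
$$
is tridiagonal. For each active $i$ we introduce $b$ further auxiliary indices, in the slots $j(i,1),\dots,j(i,b)$. On these indices and the copies of $i$ we add
$$
\begin{bmatrix}K&\sqrt2\,G^T\\ \sqrt2\,G&2I\end{bmatrix}.
$$
The Schur complement with respect to $K$ is $2I-2(2I-\Pi)^{-1}=I-\Pi$, so this matrix is positive semi-definite.

Because $K\succeq G^TG$, the pivots of $K$ in the natural order are at least one. The entries of $G^{-1}$ are $0$ and $1$, so the diagonal of $K^{-1}$ is at most $b$. Hence the diagonal entries of every Schur complement of $K$ are at least $1/b$.

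*Verification.* Each slot holds at most $\beta+3$ indices, and only equal or adjacent slots are coupled. Sorting by slots gives (i).

The auxiliary block is block diagonal, with one block for each path and for each $K$. Taking the $t$-th index of every block as the $t$-th layer gives (ii).

A remaining link between clusters $\mathcal C$ and $\mathcal C'$ has the diagonal entry $1/|\mathcal C|+1/|\mathcal C'|$. Together with the bound for $K$, this shows $\tau\ge1/q$. Every cluster is a whole path or borders on a remaining link, whence $1/|\mathcal C|\le\tau$. The diagonal entry of a passive copy $(i,a)$ is thus at most $(\beta+1)m_{i,i}\tau$. This proves (iii). ∎

**Theorem 4.4.** *There are absolute constants $\beta_0$ and $C_0$ with the following property. For all integers $\beta\ge\beta_0$, $R\ge C_0\beta$ and $n\ge C_0R$, there is an $n\times n$ matrix $0\preceq A\preceq I$ of bandwidth at most $\beta$ such that exact pivoting, with any tie-breaking and $m=\operatorname{rank}A$, gives*
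$$
\Phi_R\gtrsim n\sqrt{(\beta/R)\log(R/\beta)} .
$$

*Proof.* Let $b$ be large and $T:=\lfloor b^2\log b/17\rfloor$. Apply Lemma 4.3 twice with this $b$:
$$
M_1:=\mathcal B(H),\qquad M_2:=\mathcal B(M_1).
$$
The size of $M_2$ is $n_b\sim Tb^2$, and its bandwidth is at most an absolute constant $\beta_0$. The entries of $M_1$ and $M_2$ are bounded by an absolute constant $C\ge1$. Let $Q_1,\dots,Q_\omega$, with $\omega\lesssim b$, be the auxiliary layers of $M_1$.

We set $A_b:=DM_2D$ with a positive diagonal matrix $D$. The entries of $D^2$, which we call weights, are as follows, with absolute constants $0<\alpha_2\le\alpha_1\le1$ fixed below.

| indices of $M_2$ | weight |
|---|---|
| auxiliary indices of $M_2$ | $1$ |
| copies of $Q_t$ | $\alpha_1b^{-1}(1+2C/b)^{-t}$ |
| the $b^2$ copies of the $t$-th layer of $H$ | $\alpha_2b^{-1}(1+8/b^2)^{-t}$ |
| passive indices | $\alpha_2$ |

For a given pivot order, this scaling replaces each Schur complement $S$ by $DSD$ and each Cholesky vector $\ell$ by $D\ell$. We show that exact pivoting runs through three phases.

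*Phase 1.* As long as auxiliary indices of $M_2$ remain, their largest diagonal entry is $\tau\gtrsim1/b$. The other active diagonal entries are at most $C\alpha_1/b$, and the passive ones are $\lesssim\alpha_2\tau$. For small $\alpha_1$, all auxiliary indices are therefore eliminated first. This leaves the weighted matrix $M_1^{[b]}$.

*Phase 2.* Before weighting, the active diagonal entries are now at most $1+C/b$ and the passive ones at most $C/b$. Those of the current layer are at least one. Hence the copies of $Q_t$ take strict precedence over those of later layers.

Their weights are $\gtrsim\alpha_1/b$ because $\omega\lesssim b$. All weighted diagonal entries that belong to indices of $H$ are at most $(1+C)\alpha_2/b$. If $\alpha_2/\alpha_1$ is small, the algorithm thus eliminates the copies of $Q_1,\dots,Q_\omega$ in this order. This leaves the weighted matrix $(H^{[b]})^{[b]}=H^{[b^2]}$.

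*Phase 3.* Before weighting, the active diagonal entries are now at most $1+4/b^2$. So each layer again takes strict precedence over the later ones. The weighted passive diagonal entries are at most $\alpha_2/b^2$. This is less than every active weight, since
$$
(1+8/b^2)^{2T}\le b^{16/17}<b .
$$
Hence all $2T$ layers of $H^{[b^2]}$ are eliminated in the order of Lemma 4.1.

By $(*)$, the Cholesky vectors of the copies of $u_{r+1}$ have squared mass at least $\alpha_2/9$ on the copies of $z_{-r}$. The two indices are at least $2r$ apart in $H$. For $r\ge2$, their copies in $A_b$ are therefore at least $((2r-1)b-1)b\ge rb^2$ apart. Summing over $T/2\le r<T$ yields
$$
\Phi_{Tb^2/2}\gtrsim T\sim\sqrt{n_b\log n_b}.
$$

Finally, let $k:=\lfloor\beta/\beta_0\rfloor$, and let $b$ be minimal with $kTb^2/2\ge R$. Then $b$ is large if $C_0$ is, and $kn_b\sim R$. The matrix $A_b\otimes I_k$ consists of $k$ interleaved copies of $A_b$ and has bandwidth at most $\beta$. All distances in it are multiplied by $k$.

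Let $A$ be the direct sum of $\lfloor n/(kn_b)\rfloor\ge1$ such matrices, padded with zeros. Exact pivoting on $A$ induces exact pivoting on each copy of $A_b$. Hence $\Phi_R/n\gtrsim\sqrt{\log n_b/n_b}$, and $n_b\sim R/\beta$ completes the proof. ∎

## 5. Applications

### 5.1. Sparse low-rank approximation

Let $\widetilde L$ arise from $L$ by discarding the entries on $F$. Since
$$
LL^T-\widetilde L\widetilde L^T=(L-\widetilde L)L^T+\widetilde L(L-\widetilde L)^T,
$$
the trace norm used in [7] satisfies
$$
\|A-\widetilde L\widetilde L^T\|_{\mathrm{tr}}\le\operatorname{trace}(A-LL^T)+2\sqrt{\Phi(F)\operatorname{trace}A}.
$$
The truncated approximation is still positive semi-definite and has rank at most $m$. For a compressible family with $0\preceq A\preceq I$ and $\operatorname{trace}A\sim n$, Corollary 3.4 shows that any fixed relative accuracy is reached with $O(m)$ stored coefficients, in place of $mn$.

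### 5.2. Localized orbitals

Let $A$ be a real density matrix, that is, an orthogonal projector of rank $m$. The complete factor $L$ then has orthonormal columns. These are the Cholesky orbitals of [1] in an orthonormal basis. They coincide with the orthogonalized orbitals of [4] when the columns there are selected by QR with column pivoting.

Assume that $m\gtrsim n$ and $|a_{i,j}|\le f(x_i-x_j)$, with distinct points $x_i\in\mathbb Z^d$ and a fixed $f\in\ell^2(\mathbb Z^d)$. Such matrices form a compressible family. By Corollary 3.4, any prescribed mean square error per orbital is achieved with a number of coefficients per orbital that is independent of the system size. Neither a spectral gap nor a well conditioned pivot block is needed. In particular, the slow decay $|a_{i,j}|\lesssim(1+|i-j|)^{-1}$ of a one-dimensional metal is allowed.

**Remark 5.1.** Our estimates are averages over all Cholesky vectors, and they concern the storage of $L$, not the cost of computing it. We do not claim that the rates in Theorems 3.2(ii) and 3.3 are sharp. Nor do we claim that the normalized two-electron integral matrix, with its long-range Coulomb interaction, satisfies our hypotheses with a trace of order $n$.
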